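\documentclass[journal,12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defi}{Definition}
\newcommand{\mmse}{\operatorname{mmse}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}

\title{Optimal Secure Gaussian Codes With Side Information at the Receiver: Exact Distortion Under SNR Mismatch and the Price of Graceful Degradation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An i.i.d. Gaussian source is sent over a Gaussian wiretap channel, with one channel use per sample. The intended receiver alone has correlated Gaussian side information, and the rate of leakage to a noisier eavesdropper is limited. The minimum distortion $D^*$ at the design SNR is known. Among all codes that attain $D^*$ asymptotically, we find the least distortion at every actual SNR, and we show that one code sequence attains the whole curve. Above the design SNR, the reciprocal of this distortion is affine in the SNR, with a slope strictly larger than that of the hybrid scheme of Bagherikaram and Plataniotis. Below the design SNR, every such code does no better than the side information alone. We also find the order of the price of avoiding this threshold effect. If the design distortion may be $e^\delta D^*$, the largest reduction in distortion at a fixed lower SNR is $\Theta(\delta\log(1/\delta))$ as $\delta\to0$, for every positive leakage rate. For zero leakage rate it is $\Theta(\delta)$, provided that the lower SNR exceeds the eavesdropper's.
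\end{abstract}

\section{Introduction}

The wiretap channel was introduced in \cite{Wyner}, and its Gaussian version was solved in \cite{LH}. Lossy transmission of a source over such channels was studied in \cite{Yam,Merhav,VPS}. Bagherikaram and Plataniotis \cite{BP} considered a Gaussian source of variance $\sigma_v^2$, whose variance given the receiver's side information is $\sigma_t^2$. Let $\gamma_1$ be the design SNR of the main channel, $\gamma_2<\gamma_1$ the SNR of the eavesdropper, and $I_\epsilon\le\frac12\log(1+\gamma_2)$ the permitted leakage rate. Their main theorem says that, with one channel use per sample, the minimum distortion is
\begin{equation}\label{Dstar}
D^*=\sigma_t^2\,\frac{1+\gamma_2}{1+\gamma_1}\,e^{-2I_\epsilon},
\end{equation}
and that separate source and channel coding attains it.

Many codes attain $D^*$, and they behave differently when the actual SNR $\gamma$ differs from $\gamma_1$. Building on the non-secure schemes of \cite{WNC} (see also \cite{KZ}), the authors of \cite{BP} gave a hybrid digital-analog scheme whose distortion for $\gamma\ge\gamma_1$ can be written as
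\begin{equation}\label{old}
\frac1{D(\gamma)}=\frac1{D^*}+\frac{1/D^*-1/\sigma_t^2}{1+\gamma_1}\,(\gamma-\gamma_1).
\end{equation}
The case without side information was treated in \cite{WN}, where the only converse is the one obtained by revealing $\gamma$ to the transmitter. Neither work determines the best curve above $\gamma_1$, or says whether an optimal code can be of any use below $\gamma_1$. Without secrecy, these are questions about Wyner-Ziv coding over a broadcast channel, for which inner and outer bounds are given in \cite{NTG,YLLb}. Whether a threshold effect is common to all good schemes was also asked, in a finite-blocklength setting, in \cite{KOP}.

In this paper we answer both questions. Suppose that $\sigma_t^2<\sigma_v^2$. Among all code sequences that attain $D^*$ with leakage rate at most $I_\epsilon$, the least distortion at SNR $\gamma$ is
\begin{equation}\label{curve}
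D_0(\gamma)=\begin{cases}\sigma_t^2,&\gamma<\gamma_1,\\
\big[1/D^*+\kappa^*(\gamma-\gamma_1)\big]^{-1},&\gamma\ge\gamma_1,\end{cases}
\end{equation}
where
\begin{equation}\label{kappa}
\kappa^*=\min\left\{\frac{1/D^*-1/\sigma_t^2}{\gamma_1},\ \frac{1/D^*-1/\sigma_t^2+1/\sigma_v^2}{1+\gamma_1}\right\}.
\end{equation}
A single code sequence attains this for all $\gamma$ (Theorem \ref{main}). Both terms in \eqref{kappa} exceed the slope in \eqref{old}.

We also treat codes that are not optimal. If the design distortion may be $e^\delta D^*$, the largest gain over $\sigma_t^2$ at a fixed $\gamma<\gamma_1$ has order $\delta\log(1/\delta)$ when $I_\epsilon>0$. This exceeds the gain of time sharing by an unbounded factor as $\delta\to0$. When $I_\epsilon=0$ and $\gamma_2<\gamma<\gamma_1$, the order is only $\delta$ (Theorem \ref{price}). The constants in these two orders are not determined. Without side information, the second line of \eqref{curve} still holds, and the first holds exactly when $I_\epsilon=0$.

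Our schemes use hybrid coding \cite{MLK,VPS} with a likelihood encoder, as in \cite{SCP}. One of them rotates the analog signal. Rotations selected by a secret key appear in \cite{YLLu}; here there is no key, and the digital codeword selects the rotation. The converses vary the quality of an auxiliary noisy copy of the source, following \cite{RFZ}. They also expand a log-partition function in Hermite polynomials, a device familiar from disordered systems \cite{Cha}. The main new step is a joint convexity property in two SNRs (Lemma \ref{convex}). For capacity-achieving channel codes, the error in estimating the \emph{codeword} is known to have a threshold \cite{BS}. This does not imply a threshold for the \emph{source}, as uncoded transmission without secrecy or side information shows.

\section{Preliminaries And Related Works}

\subsection{Notation}

Logarithms are natural. Capital letters denote random vectors, whose length is clear from the context. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices. We write $\mmse(V|Y)$ for the minimum mean-squared error per component, and $C_i=\frac12\log(1+\gamma_i)$ for $i=1,2$.

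\subsection{System Model And Problem Statement}

\underline{Source Model}: The source $V=V'+T$ has $n$ i.i.d. $\mathcal N(0,\sigma_v^2)$ components. The vectors $V'$ and $T$ are independent and i.i.d. Gaussian, $T$ has variance $\sigma_t^2\in(0,\sigma_v^2]$, and only the intended receiver knows $V'$. We scale the source so that $\sigma_v^2=1$, and put
\[
B_s=\sqrt s\,V+G,\qquad s_0=1/\sigma_t^2-1,
\]
with $G$ standard Gaussian and independent of $V$. Knowing $V'$ is equivalent to knowing $B=B_{s_0}$. The case $s_0=0$ is that of no side information.

\underline{Channel Model}: The input $X\in\mathbb R^n$ is scaled so that the power constraint reads $E\|X\|^2\le n$. The output at SNR $\gamma>0$ is
\[
Y_\gamma=\sqrt\gamma\,X+W,
\]
where $W$ is standard Gaussian, and $G$, $W$, $(V,X)$ are independent. The eavesdropper observes $Z=Y_{\gamma_2}$, where $0<\gamma_2<\gamma_1$.

\underline{Coding Scheme}: A code maps $V$ to $X$ and, as usual for wiretap codes, may use private randomness. The receiver knows the actual SNR. The distortion of a sequence of codes with $n\to\infty$ is therefore
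\[
D(\gamma)=\limsup_n\,\mmse(V|B,Y_\gamma).
\]

\underline{Secrecy Requirements}: With $I_n=\frac1nI(V;Z)$, we require the leakage rate $\limsup_nI_n$ to be at most $I_\epsilon$. Since $I_n\le C_2$ always, we assume throughout that $0\le I_\epsilon\le C_2$.

\begin{defi}
For $\delta\ge0$, a code sequence is \emph{$\delta$-optimal} if it meets the secrecy requirement and $D(\gamma_1)\le e^\delta D^*$. The infimum of $D(\gamma)$ over all $\delta$-optimal sequences is denoted by $D_\delta(\gamma)$.
\end{defi}

In our units, \eqref{kappa} becomes
\[
\kappa^*=\min\left\{\frac{w-1}{\gamma_1},\frac{w}{1+\gamma_1}\right\},\qquad w=\frac1{D^*}-s_0>1.
\]

\subsection{Related Works}

\subsubsection{Random Coding and Soft Covering}
Draw $\lceil e^{\ell R'}\rceil$ codewords of length $\ell$ i.i.d. from $P_U$, and send a uniformly chosen one through a memoryless channel $P_{O|U}$ with $I(U;O)<\infty$. The alphabets may be general. If $R'<I(U;O)$, the codeword can be decoded with vanishing average error probability \cite{VH}. If $R'>I(U;O)$, the expected total variation between the output law and $P_O^\ell$ vanishes \cite{Cuff}.

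\subsubsection{Derivatives of Mutual Information}
Fix a code. Let $\hat V,\hat X$ be the conditional means of $V,X$ given $(B_s,Y_\gamma)$, and let $\Sigma_{vv},\Sigma_{vx},\Sigma_{xx}$ be the blocks of the conditional covariance. Define
\[
F(s,\gamma)=\tfrac2nI(V,X;B_s,Y_\gamma),\quad a(s,\gamma)=\tfrac1nE\|V-\hat V\|^2,\quad m(s,\gamma)=\tfrac1nE\|X-\hat X\|^2.
\]
For $s,\gamma>0$, the results of \cite{GSV} and \cite[Theorem 2]{PP} give $\partial_sF=a$, $\partial_\gamma F=m$, and
\begin{equation}\label{hess}
-\partial_sa=\tfrac1nE\|\Sigma_{vv}\|^2,\qquad-\partial_sm=\tfrac1nE\|\Sigma_{vx}\|^2,\qquad-\partial_\gamma m=\tfrac1nE\|\Sigma_{xx}\|^2.
\end{equation}
Raising an SNR amounts to adding an independent Gaussian observation. Linear estimation and the Gaussian capacity bound therefore give $a\le1/(1+s)$, $m\le1/(1+\gamma)$ and, for $s,t\ge0$,
\begin{equation}\label{lin}
\begin{aligned}
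1/a(s+t,\gamma)&\ge1/a(s,\gamma)+t,\\
F(s+t,\gamma)-F(s,\gamma)&\le\log(1+t\,a(s,\gamma)),\\
F(s,\gamma+t)-F(s,\gamma)&\le\log(1+t\,m(s,\gamma)).
\end{aligned}
\end{equation}

\section{Secure Hybrid Digital-Analog Coding Schemes}

This section gives a general coding lemma and then two schemes, one for each side of the design SNR. The function $D(\gamma)$ is always nonincreasing, and our upper bounds on it are continuous on their ranges. It thus suffices to verify them at $\gamma_1$ and at rational $\gamma$. In particular, a diagonal argument lets us pass to limits in the parameters of a scheme.

\subsection{A Hybrid Coding Lemma}

In this subsection and the next two, $(U,V,X,B,Y_\gamma,Z)$ describes one block of $d$ samples, and boldface denotes $\ell$ such blocks.

\begin{lem}\label{coding}
Let $V$ and $X$ each have law $\mathcal N(0,\mathbf I_d)$, with $X$ a function of $(U,V)$. Suppose that $V$ is Gaussian with covariance $\alpha\mathbf I_d$ given $U$, where $\alpha>0$, and Gaussian with covariance $D'\mathbf I_d$ given $(U,B,Y_{\gamma_1})$. If
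\begin{equation}\label{cond}
2I(B;Y_{\gamma_1})<d\log(D'/D^*),\qquad I(V;Z)<dC_2,
\end{equation}
then some code sequence has leakage rate at most $\max\{I_\epsilon,I(V;Z)/d\}$ and satisfies
\[
D(\gamma)\le\mmse(V|U,B,Y_\gamma)\quad(\gamma\ge\gamma_1),\qquad D(\gamma)\le\mmse(V|B,Y_\gamma)\quad(\gamma>0).
\]
\end{lem}

\begin{IEEEproof}
The chain rule, \eqref{Dstar} and \eqref{cond} give
\begin{align*}
I(U;B,Y_{\gamma_1})-I(U;V)&=I(V,X;B,Y_{\gamma_1})-I(V;U,B,Y_{\gamma_1})\\
&=\tfrac d2\log\big[(1+s_0)(1+\gamma_1)D'\big]-I(B;Y_{\gamma_1})>d(C_2-I_\epsilon),\\
I(U;V,Z)-I(U;V)&=I(X;Z|V)=dC_2-I(V;Z)>0.
\end{align*}
Choose $R>0$ smaller than both left-hand sides. Multiply $X$ by a factor less than one, so close to one that these two inequalities for $R$ persist.

\emph{Codebook Generation:} Let $n=\ell d$. Draw $L=\lceil e^{\ell(I(U;V)+R)}\rceil$ codewords $\mathbf U(i)$ independently from $P_U^\ell$.

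\emph{Encoding:} Put $\iota_i=\log[p(\mathbf V|\mathbf U(i))/p(\mathbf V)]$. Select the index $M=i$ with probability proportional to $e^{\iota_i}$, and form $\mathbf X$ block by block from $(\mathbf U(M),\mathbf V)$. If $\|\mathbf X\|^2>n$, send zero instead.

Compare this with the experiment in which $M$ is uniform and $\mathbf V$ is drawn from $p(\cdot|\mathbf U(M))$. The law of $M$ given $\mathbf V$ and the codebook is the same in both. By soft covering, their total variation distance vanishes. In the second experiment the blocks of $(\mathbf U(M),\mathbf V)$ are i.i.d., so the power limit is exceeded with vanishing probability.

\emph{Decoding:} By the choice of $R$, the index $M$ can be decoded with vanishing error probability from $(\mathbf B,\mathbf Y_\gamma)$ for $\gamma\ge\gamma_1$, and also from $(\mathbf V,\mathbf Z)$. The receiver applies $E[V|U,B,Y_\gamma]$ block by block, or $E[V|B,Y_\gamma]$ if it does not decode. It then projects the result onto the ball of radius $2\sqrt n$. This ball contains $\mathbf V$ with probability tending to one, and the projection makes the normalized error uniformly integrable. The law of large numbers gives both distortion bounds for the scaled input.

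\emph{Leakage:} Soft covering says that $L^{-1}\sum_ie^{\iota_i}\to1$ in probability, and we also have $\iota_M/\ell\to I(U;V)$ in probability. Hence $-\frac1\ell\log P(M|\mathbf V)\to R$ in probability, where $P(M|\mathbf V)$ is computed for the given codebook. By Markov's inequality, we can fix codebooks for which the countably many convergence statements above all hold. Then $H(M|\mathbf V)\ge\ell R-o(n)$, and Fano's inequality gives
\[
I(\mathbf V;\mathbf Z)=I(\mathbf V,M;\mathbf Z)-H(M|\mathbf V)+H(M|\mathbf V,\mathbf Z)\le nC_2-\ell R+o(n).
\]
Finally, let the scale factor tend to one and let $R$ tend to its upper limit.
\end{IEEEproof}

\subsection{Hybrid Coding With a Rotated Analog Part}

The first scheme sends the quantization error through a rotation attached to the codeword. The input is then almost independent of the source, although it is linear in the source once the codeword is known.

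\begin{thm}\label{rot}
For every $s_0\ge0$ there is a $0$-optimal sequence with $1/D(\gamma)\ge1/D^*+\kappa^*(\gamma-\gamma_1)$ for all $\gamma\ge\gamma_1$.
\end{thm}

\begin{IEEEproof}
Fix $w'\in(1,w)$ and set
\[
\kappa'=\min\Big\{\frac{w'-1}{\gamma_1},\frac{w'}{1+\gamma_1}\Big\},\qquad\alpha=\frac1{w'-\kappa'\gamma_1},\qquad q=\kappa'\alpha.
\]
The two terms of the minimum ensure that $\alpha\le1$ and $q\le1$, respectively. Take independent $V_0\sim\mathcal N(0,(1-\alpha)\mathbf I_d)$, $X_0\sim\mathcal N(0,(1-q)\mathbf I_d)$, $A\sim\mathcal N(0,\mathbf I_d)$ and a Haar orthogonal matrix $\Omega$. Let
\[
U=(V_0,X_0,\Omega),\qquad V=V_0+\sqrt\alpha A,\qquad X=X_0+\sqrt q\,\Omega A.
\]
Given $(U,B,Y_\gamma)$, the source is white Gaussian with inverse variance
\[
1/\alpha+s_0+\kappa'\gamma=w'+s_0+\kappa'(\gamma-\gamma_1).
\]
In particular, $D'=1/(w'+s_0)>D^*$ does not depend on $d$.

The pair $(X_0,\Omega A/\|A\|)$ is independent of $(V,\|A\|)$. Given this pair, $Y_\gamma$ is a Gaussian observation of the scalar $\|A\|$, whose variance is at most one. Thus $I(B;Y_\gamma)\le I(V;Y_\gamma)\le\gamma/2$ for every $d$, and \eqref{cond} holds for large $d$. Apply Lemma \ref{coding}, let $d\to\infty$, and then let $w'\to w$.
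\end{IEEEproof}

\subsection{Coding With an Oscillating Codebook}

By \eqref{cond}, dependence between $B$ and the channel output costs distortion at the design SNR. A receiver that cannot decode benefits from the \emph{derivative} of this dependence with respect to $B$. The second scheme therefore uses a dependence that oscillates rapidly.

\begin{thm}\label{osc}
Let $s_0>0$, $I_\epsilon>0$ and $0<\gamma<\gamma_1$. There is $c>0$ such that $\sigma_t^2-D_\delta(\gamma)\ge c\,\delta\log(1/\delta)$ for all sufficiently small $\delta>0$.
\end{thm}

\begin{IEEEproof}
Take $d=1$ and define $\alpha$ by $1/\alpha+s_0=e^{-\delta}/D^*$. As $\delta\to0$, $\alpha$ tends to $1/w\in(0,1)$. Let $U=(V_0,X)$ have density
\[
1+\sin(\omega v_0)\sgn(x)
\]
with respect to $\mathcal N(0,1-\alpha)\otimes\mathcal N(0,1)$. Both factors of the perturbation are odd, so the marginals remain Gaussian. Let $V=V_0+\sqrt\alpha A$, with $A$ an independent standard Gaussian. Then $D'=e^\delta D^*$.

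Given $B$, the variable $V_0$ is Gaussian with mean $\mu B$ and variance $\nu$, where
\[
\mu=\frac{\sqrt{s_0}(1-\alpha)}{1+s_0},\qquad\nu=\frac{(1-\alpha)(1+s_0\alpha)}{1+s_0}.
\]
Both have positive limits as $\delta\to0$. Relative to the product of its marginals, $(B,Y_\gamma)$ has density $1+g(b)h_\gamma(y)$, where
\[
g(b)=e^{-\omega^2\nu/2}\sin(\omega\mu b),\qquad h_\gamma(y)=E[\sgn X|Y_\gamma=y].
\]
Choose $\omega$ so that $e^{-\omega^2\nu}=\delta/4$. Relative entropy is at most $\chi^2$-divergence, so $I(B;Y_{\gamma_1})\le\delta/4$. The same calculation with $V$ in place of $B$ gives $I(V;Z)\le e^{-\omega^2\alpha(1-\alpha)}$, which is less than $I_\epsilon$ for small $\delta$. Lemma \ref{coding} now yields a $\delta$-optimal sequence.

The identity $\sqrt{s_0}\,E[V|b,y]=b+\partial_b\log p(b,y)$ shows that
\[
E[V|b,y]-E[V|b]=\frac{g'(b)h_\gamma(y)}{\sqrt{s_0}\,(1+g(b)h_\gamma(y))}.
\]
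Square this and take the expectation. Since $1+gh_\gamma\le2$ and $E\cos^2(\omega\mu B)\ge\frac12$,
\[
\sigma_t^2-\mmse(V|B,Y_\gamma)\ge\frac{E[g'(B)^2]\,E[h_\gamma(Y_\gamma)^2]}{2s_0}\ge\frac{\mu^2E[h_\gamma(Y_\gamma)^2]}{16s_0\nu}\,\delta\log\frac4\delta.
\]
The factor $E[h_\gamma(Y_\gamma)^2]$ is positive and does not depend on $\delta$.
\end{IEEEproof}

\section{SNR Mismatch Analysis}

We now turn to arbitrary codes. We first derive inequalities valid at every blocklength, and then apply them below and above the design SNR.

\subsection{Inequalities for an Arbitrary Code}

Fix a code and $s,\gamma>0$. For each value of $(V,X)$, consider the following convex function of the noises:
\[
\varphi(G,W)=\log\int e^{\sqrt s\langle G,v-V\rangle+\sqrt\gamma\langle W,x-X\rangle-\frac s2\|v-V\|^2-\frac\gamma2\|x-X\|^2}\,dP_{VX}(v,x).
\]
The normalized integrand is the posterior law of $(V,X)$. Hence
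\[
\nabla_G\varphi=\sqrt s(\hat V-V),\qquad\nabla_W\varphi=\sqrt\gamma(\hat X-X),
\]
and the Hessian has blocks $s\Sigma_{vv}$, $\sqrt{s\gamma}\,\Sigma_{vx}$, $\gamma\Sigma_{xx}$. The gradient and Hessian equal the estimation error and the conditional covariance of $(G,W)$ given $(B_s,Y_\gamma)$, so they are square integrable. By the Gaussian Poincar\'e inequality, so is $\varphi$ for almost every $(V,X)$.

Expand $\varphi$ in Hermite polynomials, with $(V,X)$ fixed. Let $\varphi_{jk}$ be the part of degree $j$ in $G$ and degree $k$ in $W$. We call $\frac1nE\|\cdot\|^2$ the \emph{energy}, where $E$ also averages over $(V,X)$. For $(j,k)\ne(0,0)$, let $f_{jk}$ be the energy of $\varphi_{jk}$.

\begin{lem}\label{spec}
The numbers $f_{jk}\ge0$ satisfy
\begin{gather}
\sum jf_{jk}=sa,\qquad\sum kf_{jk}=\gamma m,\qquad\sum jkf_{jk}=-s\gamma\,\partial_sm,\label{mom1}\\
\sum j(j-1)f_{jk}=-s^2\partial_sa,\qquad\sum k(k-1)f_{jk}=-\gamma^2\partial_\gamma m,\label{mom2}\\
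f_{10}\ge sa^2,\qquad2f_{20}\ge s^2a^2,\qquad f_{01}\ge\gamma m^2,\qquad2f_{02}\ge\gamma^2m^2,\label{low}\\
\sum_{j\ge0}\sum_{k\ge2}(-1)^jkf_{jk}\ge0.\label{alt}
\end{gather}
\end{lem}

\begin{IEEEproof}
The gradient in $G$ lowers the degree $j$ by one and multiplies the energy by $j$. The same holds for $W$ and $k$. Together with \eqref{hess}, this gives \eqref{mom1} and \eqref{mom2}.

The number $f_{10}$ is the energy of $\sqrt s\,E[\hat V-V|V,X]$. Since $E\langle V-\hat V,V\rangle=na$ and $E\|V\|^2=n$, the Cauchy-Schwarz inequality gives $f_{10}\ge sa^2$. The number $2f_{20}$ is the energy of the matrix $sE[\Sigma_{vv}|V,X]$, whose mean trace is $nsa$. Hence $2f_{20}\ge s^2a^2$. The other half of \eqref{low} follows in the same way from $E\|X\|^2\le n$.

Let $\mathsf H=\nabla_W^2\varphi$, and let $\tilde W$ be an independent copy of $W$. The product of two positive semidefinite matrices has nonnegative trace. Mehler's formula therefore gives, for $0\le t\le1$,
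\[
0\le\tfrac1nE\tr\big[\mathsf H(G,W)\,\mathsf H(-G,tW+\sqrt{1-t^2}\,\tilde W)\big]=\sum_{j\ge0}\sum_{k\ge2}(-1)^jk(k-1)t^{k-2}f_{jk}.
\]
Integration over $t$ proves \eqref{alt}.
\end{IEEEproof}

Define the shortfall of $F$ from its value for independent Gaussian $V$ and $X$, and a change of variable:
\[
\Phi(s,\gamma)=\log[(1+s)(1+\gamma)]-F(s,\gamma),\qquad z(x)=\log\frac x{1+x}+\frac1{1+x}.
\]
Subscripts on $\Phi$ denote derivatives. We have $0\le\Phi\le\log(1+\gamma)$ and
\[
\Phi_s=\frac1{1+s}-a\ge0,\qquad\Phi_\gamma=\frac1{1+\gamma}-m\ge0,\qquad z'(x)=\frac1{x(1+x)^2}.
\]
The function $z$ maps $(0,\infty)$ increasingly onto $(-\infty,0)$.

\begin{lem}\label{convex}
For every code, $\Phi$ is a jointly convex function of $(z(s),z(\gamma))$. Moreover, $(1+\gamma)^2\Phi_\gamma$ is nondecreasing in $\gamma$.
\end{lem}

\begin{IEEEproof}
Let $\Phi_{11},\Phi_{12},\Phi_{22}$ be the second derivatives in the new variables. Lemma \ref{spec} gives
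\begin{align*}
\sum_{j,k\ge1}j^2f_{jk}&\le sa-s^2\partial_sa-f_{10}-4f_{20}\le sa-s^2\partial_sa-(s+2s^2)a^2\\
&\stackrel{(a)}{\le}s^2\Phi_{ss}+\frac{s(1+3s)}{1+s}\Phi_s\stackrel{(b)}{=}s^2z'(s)^2\Phi_{11},
\end{align*}
where $(a)$ substitutes $a=1/(1+s)-\Phi_s$ and drops the term $-(s+2s^2)\Phi_s^2$, and $(b)$ uses $z''(s)/z'(s)=-(1+3s)/(s(1+s))$. In the same way,
\[
\sum_{j,k\ge1}k^2f_{jk}\le\gamma^2z'(\gamma)^2\Phi_{22},\qquad\sum_{j,k\ge1}jkf_{jk}=s\gamma\,z'(s)z'(\gamma)\Phi_{12}.
\]
Thus $\Phi_{11},\Phi_{22}\ge0$, and $\Phi_{12}^2\le\Phi_{11}\Phi_{22}$ by the Cauchy-Schwarz inequality.

Finally, \eqref{mom2} and \eqref{low} imply $-\partial_\gamma m\ge m^2$. This is the inequality $\Phi_{\gamma\gamma}+2\Phi_\gamma/(1+\gamma)\ge\Phi_\gamma^2$, which gives the second claim.
\end{IEEEproof}

To bring in secrecy, split $F=J+\Gamma$, where
\[
J(s,\gamma)=\tfrac2nI(V;B_s,Y_\gamma),\qquad\Gamma(\gamma)=\tfrac2nI(X;Y_\gamma|V).
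\]
The function $\Gamma$ is nondecreasing, and the Gaussian rate-distortion bound gives $J\ge-\log a$. Since $B_s\to V\to Z$ is a Markov chain,
\begin{equation}\label{eve}
\log(1+s)\le J(s,\gamma_2)\le\log(1+s)+2I_n.
\end{equation}
Put $\delta_n=\log(a(s_0,\gamma_1)/D^*)+2(I_n-I_\epsilon)$. The definition of $\Phi$, together with \eqref{Dstar} and \eqref{eve}, gives
\begin{equation}\label{slack}
\big[J(s_0,\gamma_1)+\log a(s_0,\gamma_1)\big]+\big[\Phi(s_0,\gamma_1)-\Phi(s_0,\gamma_2)\big]+\big[\Gamma(\gamma_1)-\Gamma(\gamma_2)\big]\le\delta_n.
\end{equation}
Each bracket is nonnegative. A $\delta$-optimal sequence has $\limsup_n\delta_n\le\delta$.

\subsection{Actual SNR Below the Design SNR}

\begin{thm}\label{price}
Let $s_0>0$ and $0<\gamma<\gamma_1$, and put
\[
c_0=s_0(1+s_0)^2|z(s_0)|,\qquad\Delta=\frac1{1+\max\{\gamma,\gamma_2\}}-\frac1{1+\gamma_1}.
\]
For $0<\delta<1$,
\begin{equation}\label{up1}
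\sigma_t^2-D_\delta(\gamma)\le\frac{\gamma\delta}{c_0}\Big(1+\frac{\log(1/\delta)}{\Delta}\Big).
\end{equation}
If $I_\epsilon=0$ and $\gamma>\gamma_2$, then also
\begin{equation}\label{up2}
\frac{D^*(\gamma-\gamma_2)}{1+\gamma}\,\delta\le\sigma_t^2-D_\delta(\gamma)\le\frac{\gamma\log(\gamma/\gamma_2)}{c_0\Delta}\,\delta.
\end{equation}
Consequently, as $\delta\to0$ with all other parameters fixed,
\[
\sigma_t^2-D_\delta(\gamma)=\begin{cases}\Theta(\delta\log(1/\delta)),&I_\epsilon>0,\\ \Theta(\delta),&I_\epsilon=0,\ \gamma>\gamma_2,\\ 0,&I_\epsilon=0,\ \gamma\le\gamma_2.\end{cases}
\]
\end{thm}

\begin{IEEEproof}
The monotonicity in Lemma \ref{convex} and \eqref{slack} give
\[
\Delta\,(1+\gamma)^2\Phi_\gamma(s_0,\gamma)\le\int_{\max\{\gamma,\gamma_2\}}^{\gamma_1}\Phi_\gamma(s_0,t)\,dt\le\delta_n.
\]
A convex function lies above its tangent plane. Hence, for $s>s_0$ and $0<\gamma'\le\gamma$,
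\[
\Phi(s,\gamma')\ge\Phi(s_0,\gamma)+\Phi_s(s_0,\gamma)\frac{z(s)-z(s_0)}{z'(s_0)}-\Phi_\gamma(s_0,\gamma)\frac{z(\gamma)-z(\gamma')}{z'(\gamma)}.
\]
Here $\Phi_s(s_0,\gamma)=\sigma_t^2-a(s_0,\gamma)$ and $z(\gamma)-z(\gamma')\le\log(\gamma/\gamma')$. Letting $s\to\infty$, we obtain
\begin{equation}\label{tangent}
c_0\big(\sigma_t^2-a(s_0,\gamma)\big)\le\sup_s\Phi(s,\gamma')-\Phi(s_0,\gamma)+\frac{\gamma\delta_n}{\Delta}\log\frac\gamma{\gamma'}.
\end{equation}
Take $\gamma'=\delta\gamma$, use $\Phi(s,\gamma')\le\gamma'$ and $\Phi\ge0$, and let $n\to\infty$. This proves \eqref{up1}. For $I_\epsilon>0$, Theorem \ref{osc} gives the matching order.

Now let $I_\epsilon=0$ and $\gamma>\gamma_2$. By \eqref{eve}, $\Phi(s,\gamma_2)$ varies with $s$ by at most $2I_n$, so
\[
\sup_s\Phi(s,\gamma_2)\le\Phi(s_0,\gamma_2)+2I_n\le\Phi(s_0,\gamma)+2I_n.
\]
Taking $\gamma'=\gamma_2$ in \eqref{tangent} proves the upper bound in \eqref{up2}. For the lower bound, time share between two zero-leakage codes from Theorem \ref{rot}. Use one designed for $\gamma$ on a fraction $\lambda=\delta D^*/\sigma_t^2$ of the samples, and one designed for $\gamma_1$ on the rest. Then
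\[
D(\gamma_1)\le D^*+\lambda\sigma_t^2\le e^\delta D^*,\qquad\sigma_t^2-D(\gamma)\ge\lambda\sigma_t^2\,\frac{\gamma-\gamma_2}{1+\gamma}.
\]
Lastly, if $\gamma\le\gamma_2$, then \eqref{eve} gives $a(s_0,\gamma)\ge e^{-J(s_0,\gamma_2)}\ge\sigma_t^2e^{-2I_n}$, which settles the third case.
\end{IEEEproof}

\begin{cor}\label{thr}
Let $0<\gamma<\gamma_1$. Then $D_0(\gamma)=\sigma_t^2$ if and only if $s_0>0$ or $I_\epsilon=0$.
\end{cor}

\begin{IEEEproof}
If $s_0>0$, use $D_\delta\le D_0\le\sigma_t^2$ and let $\delta\to0$ in \eqref{up1}.

Let $s_0=0$ and $I_\epsilon=0$. By monotonicity we may assume that $\gamma>\gamma_2$. Take a $0$-optimal sequence and give the receiver $B_s$, for a small $s>0$. By \eqref{Dstar}, the sequence is $\log(1+s)$-optimal for the new problem. Side information cannot increase the distortion, so \eqref{up2} gives
\[
D(\gamma)\ge\frac1{1+s}-\frac{\gamma\log(\gamma/\gamma_2)}{\Delta\,|z(s)|}.
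\]
The right side tends to $1=\sigma_t^2$ as $s\to0$.

Let $s_0=0$ and $I_\epsilon>0$. Use Lemma \ref{coding} with $d=1$, $\alpha\in(D^*,1)$ and $V=V_0+\sqrt\alpha A$. Take $U=(V_0,X)$ jointly Gaussian and independent of $A$, with correlation coefficient $\beta>0$ so small that $-\frac12\log(1-\beta^2)<I_\epsilon$. Then $D'=\alpha$, $I(B;Y_{\gamma_1})=0$ and $I(V;Z)<I_\epsilon$. Letting $\alpha\to D^*$ gives $D_0(\gamma)\le1-\beta^2(1-D^*)\gamma/(1+\gamma)<1$.
\end{IEEEproof}

\subsection{Actual SNR Above the Design SNR and the Complete Curve}

\begin{thm}\label{main}
For every $s_0\ge0$ and $0\le I_\epsilon\le C_2$,
\[
D_0(\gamma)=\big[1/D^*+\kappa^*(\gamma-\gamma_1)\big]^{-1}\qquad(\gamma\ge\gamma_1).
\]
If $s_0>0$ or $I_\epsilon=0$, then \eqref{curve} holds for all $\gamma>0$, and a single $0$-optimal sequence attains it.
\end{thm}

\begin{IEEEproof}
By Theorem \ref{rot} and Corollary \ref{thr}, only the converse for $\gamma>\gamma_1$ remains. Fix a $0$-optimal sequence. We show that just above $\gamma_1$ the error $m$ has the form $\kappa/(w+s)$, and then that $\kappa\le\kappa^*$. Below, $K$ is an arbitrary compact interval in $(s_0,\infty)$, and implied constants may depend on $K$ but not on $n$.

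\emph{Step 1: Consequences of optimality.} The two summands of $\delta_n\ge0$ have nonpositive upper limits, so both tend to zero. By \eqref{slack}, there are $\varepsilon_n\in(0,1)$ tending to zero that bound
\[
|\log(a(s_0,\gamma_1)/D^*)|,\qquad|J(s_0,\gamma_1)+\log D^*|,\qquad\Gamma(\gamma_1)-\Gamma(\gamma_2).
\]
Since $1/D^*=w+s_0$, the first two lines of \eqref{lin} give, for $s\ge s_0$,
\begin{equation}\label{white}
a(s,\gamma_1)\le\frac{e^{\varepsilon_n}}{w+s},\qquad J(s,\gamma_1)\le\log(w+s)+2\varepsilon_n.
\end{equation}
The function $m=\partial_\gamma F$ is nonincreasing in the SNR. By \eqref{eve} and \eqref{white}, for every $t\ge\gamma_1$,
\begin{equation}\label{tail}
(\gamma_1-\gamma_2)\,m(s,t)\le F(s,\gamma_1)-F(s,\gamma_2)\le\log\frac{w+s}{1+s}+3\varepsilon_n.
\end{equation}

\emph{Step 2: Choice of a nearby SNR.} There is $\eta_n\in[\varepsilon_n,\sqrt{\varepsilon_n}]$ such that
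\begin{equation}\label{pick}
\eta_n\int_{s_0}^\infty e^{-s}\,|\partial_\gamma m(s,\gamma_1+\eta_n)|\,ds\le\frac3{\log(1/\varepsilon_n)}.
\end{equation}
Otherwise, dividing by $\eta_n$ and integrating over its range would show that $\int e^{-s}m\,ds$ decreases by at least $3/2$, although it lies in $[0,1]$. Until the end of Step 4, all quantities are evaluated at the SNR $t_n=\gamma_1+\eta_n$ and regarded as functions of $s$.

Since $\partial_\gamma J\le m\le1$ and $a\ge e^{-J}$, \eqref{white} implies
\begin{equation}\label{near}
J\le\log(w+s)+3\eta_n,\qquad e^{-3\eta_n}\le(w+s)a\le e^{\eta_n}.
\end{equation}
Define
\[
\psi=-\partial_sa-a^2\ge0,\qquad\chi=\sum k^2f_{jk}=t_nm-t_n^2\,\partial_\gamma m.
\]
We have $\psi\le\psi/a^2=\partial_s(1/a-s)$. Thus \eqref{near} and \eqref{pick} give
\begin{equation}\label{small}
\int_K\psi\,ds=O(\eta_n),\qquad\eta_n\int_K\chi\,ds\to0.
\end{equation}
Put
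\[
p_0=\frac1{t_n}\sum_kkf_{0k},\qquad p_1=\frac1{t_n}\sum_kkf_{1k},\qquad r=\frac1{t_n}\sum_{j\ge2,\,k\ge1}jkf_{jk}.
\]
By \eqref{mom1},
\begin{equation}\label{split}
0\le m-p_0-p_1\le r,\qquad-s\,\partial_sm=p_1+r.
\end{equation}
By \eqref{mom2} and \eqref{low},
\[
\sum_{j\ge2,\,k\ge1}j^2f_{jk}\le2\big(-s^2\partial_sa-2f_{20}\big)\le2s^2\psi.
\]
The Cauchy-Schwarz inequality gives $t_n^2r^2\le2s^2\psi\chi$. A second application, with \eqref{small}, shows that $r\to0$ in $L^1(K)$.

\emph{Step 3: The limit of $m$.} Let $e_s=\hat V-V$ be the estimation error with side information $B_s$, and let
\[
S_s=(w+s)E[e_s|V,X,W].
\]
For $s<s'$, couple the noises $G,G'$ of $B_s,B_{s'}$ by $\sqrt{s'}G'=\sqrt sG+\Xi$, where $\Xi\sim\mathcal N(0,(s'-s)\mathbf I_n)$ is independent of $(V,X,W,G)$. Then $B_s$ is a degraded version of $B_{s'}$. Orthogonality, independence and Gaussian integration by parts give, respectively,
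\[
E\langle e_s,e_{s'}\rangle=na(s'),\qquad E\langle e_s,\Xi\rangle=0,\qquad E\langle e_{s'},\Xi\rangle=n(s'-s)a(s').
\]
By Jensen's inequality and \eqref{near}, uniformly for $s<s'$ in $K$,
\begin{align*}
\tfrac1nE\|S_{s'}-S_s\|^2&\le\tfrac1nE\|(w+s')e_{s'}-(w+s)e_s-\Xi\|^2\\
&=(w+s)^2a(s)-(w+s')^2a(s')+s'-s=O(\eta_n).
\end{align*}
The part $S_{s,k}$ of $S_s$ of degree $k$ in $W$ has energy $(w+s)^2f_{1k}/s$. Set $\kappa_n(s)=(w+s)^2p_1/s$. The Cauchy-Schwarz inequality yields
\begin{align*}
t_n|\kappa_n(s')-\kappa_n(s)|&=\Big|\tfrac1n\sum_kk\,E\langle S_{s',k}-S_{s,k},S_{s',k}+S_{s,k}\rangle\Big|\\
&=O\Big(\sqrt{\eta_n\chi(s)}+\sqrt{\eta_n\chi(s')}\Big).
\end{align*}
By \eqref{small}, the integral of this over $K\times K$ tends to zero.

Since $0\le p_1\le m\le1$, we may pass to a subsequence along which $m(s_0+1)$ converges and the mean of $\kappa_n$ over $[s_0+1,s_0+2]$ converges to some $\kappa\ge0$. Then $\kappa_n\to\kappa$ in $L^1(K)$ for every $K$. By \eqref{split}, $-\partial_sm\to\kappa/(w+s)^2$ in $L^1(K)$. Hence $m$ converges uniformly on every $K$ to $\kappa/(w+s)$ plus a constant. Letting $s\to\infty$, and using $m\ge0$ and \eqref{tail}, shows that this constant is zero. With \eqref{split}, we conclude that
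\begin{equation}\label{limits}
m\to\frac\kappa{w+s},\qquad p_1\to\frac{\kappa s}{(w+s)^2},\qquad p_0\to\frac{\kappa w}{(w+s)^2}\qquad\text{in }L^1(K).
\end{equation}

\emph{Step 4: Two bounds on $\kappa$.} By \eqref{low},
\[
p_0\ge(f_{01}+2f_{02})/t_n\ge(1+t_n)m^2.
\]
In the limit this reads $\kappa w\ge(1+\gamma_1)\kappa^2$, so $\kappa\le w/(1+\gamma_1)$.

Next, \eqref{alt} implies $\sum_{k\ge2}kf_{1k}\le t_n(p_0+r)$. Using \eqref{mom1} and \eqref{low}, we get
\[
t_n(p_1-p_0-r)\le f_{11}\le sa-f_{10}-2f_{20}\le sa\big(1-(1+s)a\big).
\]
By \eqref{near} and \eqref{limits}, it follows that $\gamma_1\kappa(s-w)\le s(w-1)$ for all $s>s_0$. Letting $s\to\infty$ gives $\kappa\le(w-1)/\gamma_1$. Thus $\kappa\le\kappa^*$.

\emph{Step 5: The distortion.} Fix $\gamma>\gamma_1$ and $s>s_0$. For large $n$ we have $t_n<\gamma$. Since $\Gamma$ is nondecreasing, the last line of \eqref{lin} gives
\[
-\log a(s_0,\gamma)\le J(s,\gamma)\le J(s,t_n)+\log\big(1+(\gamma-t_n)m(s,t_n)\big).
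\]
Take the limit along the subsequence, using \eqref{near} and the uniform convergence of $m$. This gives $1/D(\gamma)\le w+s+\kappa^*(\gamma-\gamma_1)$. Letting $s\to s_0$ completes the proof.
\end{IEEEproof}

As $\gamma\to\infty$, the ratio of the distortion \eqref{old} to the optimum tends to
\[
\min\Big\{1+\frac1{\gamma_1},\ \frac w{w-1}\Big\}>1.
\]
For fixed $s_0$, this ratio is unbounded as $\gamma_1\to0$. Both curves have distortion exponent one, so the exponent used in \cite{BP} does not distinguish them.

The first term of \eqref{kappa} is the strictly smaller one exactly when $w<1+\gamma_1$. This cannot happen without a secrecy constraint, since $I_\epsilon=C_2$ gives $w=1+\gamma_1+s_0\gamma_1$. It always happens when $s_0=0$ and $I_\epsilon<C_2$, which is the setting of \cite{WN}. That paper asked whether the distortion of an optimal code can keep improving with the SNR when $I_\epsilon=0$. Theorem \ref{main} gives the best possible improvement, namely $\kappa^*=(\gamma_1-\gamma_2)/(\gamma_1(1+\gamma_2))$ for $\sigma_v^2=1$.

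\section{Conclusions}

For a Gaussian source with side information at the intended receiver, sent at matched bandwidth over a degraded Gaussian wiretap channel, we found the least distortion at every SNR among codes that are asymptotically optimal at the design SNR. Above that SNR, a hybrid scheme with a rotated analog part is best. Below it, the threshold effect is unavoidable. A relative loss $\delta$ at the design SNR buys a gain of order $\delta\log(1/\delta)$ at a lower SNR when the leakage rate may be positive, and of order at most $\delta$ when it must be zero. We have not determined the constants in these orders, the function $D_\delta(\gamma)$ for $\delta>0$ and $\gamma>\gamma_1$, or the curve below $\gamma_1$ when $s_0=0$ and $0<I_\epsilon<C_2$.

\end{document}
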